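\documentclass[journal]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\p}{\mathbf p}
\newcommand{\cP}{\mathcal P}
\newcommand{\Pd}{\mathcal P^*_\delta}

\begin{document}

\title{A Short Proof of a Corrected Convergence Theorem for Distributed Power Control using Annealed Gibbs Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Power control in a wireless network with finitely many coding-modulation schemes is a nonconvex and discontinuous optimization problem. Zhou, Wu and Ying proposed a distributed annealed Gibbs sampler for it. Their main theorem says that, if the queues are fixed and the cooling stops late enough, the power configuration is near-optimal with high probability in the long run. We give a short, self-contained proof by one coupling and dominated convergence. The theorem as printed has counterexamples, so we prove it under two conditions: (i) the near-optimal set has positive reference measure, and (ii) a transmitter with several links is able to switch a link off. The original proof uses both tacitly. The first is necessary, and the second is void when each transmitter has one link. Under the same conditions, the coupling also gives convergence when the logarithmic cooling never stops.
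\end{abstract}

\section{Introduction}
Links in a wireless network share one medium, so the power that raises the rate of one link lowers the rates of others. Maximizing the sum of the link rates, weighted by queue lengths, gives a throughput-optimal policy \cite{TE}. This maximization is hard when rates are step functions of the Signal-to-Interference-and-Noise Ratio (SINR). Zhou, Wu and Ying \cite{ZWY} attack it with an annealed Gibbs sampler on continuous powers, in which distant transmitters update in parallel. Their main result \cite[Theorem~2]{ZWY} is the convergence of this sampler to near-optimal configurations.

One way to analyze annealing is to track the Gibbs distribution as the temperature falls. This is the method of Geman and Geman \cite{GG}, and Haario and Saksman \cite{HS} treat general state spaces. The proof in \cite{ZWY}, which is the only one we know for this algorithm, takes that route through nine lemmas in five appendices. It verifies detailed balance, estimates the time needed to select every transmitter twice, bounds and contracts multi-step transition densities, and sums the distances between successive Gibbs distributions.

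A second way is to stop at a positive temperature and study a homogeneous chain, as Lecchini-Visintini, Lygeros and Maciejowski \cite{LLM} advocate for continuous domains. Qian, Zhang and Chiang \cite{QZC} analyze a different power control sampler at fixed temperature, with proofs for discrete powers. Forr\'e \cite{For} derives the convergence of random-scan Gibbs samplers on product spaces from a general criterion based on Lebesgue decompositions. For a bounded objective, much less is needed.

The schedule in \cite[Theorem~2]{ZWY} is eventually constant, so we take the second way. Our contributions are the following.
\begin{itemize}
\item We prove the theorem, corrected as described next, without quoting any lemma of \cite{ZWY} or any Markov chain convergence theorem. Each update ignores the current state with a fixed probability. Once this has happened at the latest update of every link, the network has forgotten its past. The entire proof is in Appendices~\ref{app:lemma} and~\ref{app:thm}.

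\item The printed statement needs three corrections. Its ``$=1-\varepsilon$'' must be an inequality. The near-optimal set must have positive reference measure. Finally, when a transmitter has several links, the sampler must be able to return the power zero; the proof in \cite{ZWY} assumes this, but the printed sampler does not provide it. With these corrections we cover every topology and every initial configuration. For the printed sampler with several links per transmitter, started with at most one active link at each, we determine exactly when the conclusion holds.

\item Under the same corrections and with the constant $K_0$ of \cite{ZWY}, we show that the probability of near-optimality tends to one if the cooling is never stopped.
\end{itemize}
The tools are classical. Coupling goes back to Doeblin \cite{Doe}. Splitting a state-independent part off each update is the multigamma coupler of Murdoch and Green \cite{MG}, and H\"aggstr\"om and Steif \cite{HSt} use it site by site for Markov random fields. Our point is that this device replaces the machinery of \cite{ZWY}.

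\section{System Model}
We use the model of \cite{ZWY}. The network has a set $\mathcal E$ of $n$ directed links. Transmitter $a$ has a power budget $p_a^{\max}>0$, and the feasible power configurations form the set
$$\cP=\Big\{\p\ge 0:\ \sum_{b:(ab)\in\mathcal E}p_{ab}\le p_a^{\max}\ \text{ for all }a\Big\}.$$
We write $(u,\p_{-\ell})$ for $\p$ with the power of link $\ell$ replaced by $u$. A link is \emph{active} if its power is positive, and two links with the same transmitter are \emph{siblings}. Let $\Omega\subseteq\cP$ consist of the configurations with no two active siblings. If each transmitter has one link, then $\Omega=\cP$.

The channel gains $g_{ab}\ge0$ and the queue lengths $q_{ab}\ge0$ are fixed throughout. Each link has finitely many coding-modulation schemes, and each scheme has a positive rate and a positive SINR threshold.

\section{Algorithm}
This section recalls the algorithm of \cite{ZWY} and states our results. All powers are the virtual powers of that paper.

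\subsection{Neighborhood and Virtual Rate}
Nodes $a$ and $b$ are neighbors if $\max\{g_{ab},g_{ba}\}$ is at least a given constant, and $\mathcal N^1(a)$ is the set of neighbors of $a$. As is implicit in \cite{ZWY}, the two ends of a link are neighbors. Link $(ab)$ sees the noise and local interference
$$\Upsilon_{ab}(\p)=\hat n_{ab}+\sum_{(xy)\ne(ab):\,x\in\mathcal N^1(b)}p_{xy}g_{xb},$$
where the constant $\hat n_{ab}>0$ accounts for noise and distant transmitters. The link \emph{meets} a threshold $\gamma$ if $p_{ab}g_{ab}\ge\gamma\Upsilon_{ab}(\p)$. Its virtual rate $\tilde r_{ab}(\p)$ is the largest rate of a scheme whose threshold it meets, or zero if there is none. For a penalty $\epsilon>0$, the objective is
$$U(\p)=\sum_{\ell\in\mathcal E}q_\ell\tilde r_\ell(\p)-\epsilon\sum_{\ell\in\mathcal E}p_\ell .$$
It is bounded and upper semicontinuous on $\cP$, so it has a maximum $U^*$. Put
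$$\Delta=U^*-\inf_{\cP}U,\qquad \Pd=\{\p\in\cP: U(\p)\ge(1-\delta)U^*\}.$$
We have $\Delta>0$, because $U(\mathbf 0)=0$ and $U<0$ at small nonzero powers. The local weight of transmitter $a$ is
$$V_a(\p)=\sum_{(xy):\,y\in\mathcal N^1(a)}q_{xy}\tilde r_{xy}(\p).$$

\subsection{Decision Set}
In each time slot, a backoff contention over $W\ge2$ control slots, adapted from \cite{NTS}, produces a set $\mathcal D$ of transmitters. We need three of its properties. The sets of different slots are i.i.d.\ and are generated without reference to the powers. Members of $\mathcal D$ are more than two hops apart, so no two have a common neighbor. Each transmitter belongs to $\mathcal D$ with positive probability, since it wins whenever it alone draws the backoff zero.

\subsection{Distributed Power Control Algorithm}
Fix $w\ge0$, and let $\nu$ be Lebesgue measure on $[0,\infty)$ plus an atom of mass $w$ at zero. Slot $t$ has a temperature $K_t>0$ and turns $\p=\p(t-1)$ into $\p(t)$ as follows.
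\begin{enumerate}
\item[(1)] {\bf Link selection:} Each $a\in\mathcal D$ \emph{picks} one of its links uniformly at random. The pick is \emph{blocked} if that link is inactive and has an active sibling.
\item[(2)] {\bf Power-level selection:} For each unblocked pick $\ell=(ab)$, a new power is drawn independently from the law
\begin{equation}\label{eq:update}
G_\ell(du)\ \propto\ e^{(V_a(u,\p_{-\ell})-\epsilon u)/K_t}\,\nu(du)
\end{equation}
on $\{u:(u,\p_{-\ell})\in\cP\}$. All other powers are kept.
\end{enumerate}

For $w=0$ and $\p\in\Omega$, this is the algorithm printed in \cite{ZWY}. There, $[0,p_a^{\max}]$ is cut into intervals $(c_i,c_{i+1})$ on which $V_a$ has a constant value $v_i$. An interval is chosen with weight $(e^{-\epsilon c_i/K_t}-e^{-\epsilon c_{i+1}/K_t})e^{v_i/K_t}$, and a point in it is drawn with density proportional to $e^{-\epsilon u/K_t}$. Multiplying the two gives (\ref{eq:update}). The proofs in \cite{ZWY} consider only states in $\Omega$, which the algorithm never leaves. The description above also allows starts outside $\Omega$.

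Taking $w>0$ adds one outcome to the draw, namely switching the link off. The proof of \cite[Lemma~8]{ZWY} needs this outcome for transmitters with several links, and uses the value of a density at zero as its probability.

{\bf Example:} We show two ways in which the printed theorem fails. Let $w=0$, $\epsilon=1/4$ and $0<\delta<1$. Let all gains and noise terms be $1$, with a single scheme of rate $1$ and threshold $1$.
\begin{enumerate}
\item[(i)] Take one link, with queue length $1$ and budget $1$. Then $U(1)=3/4$ and $U\le0$ on $[0,1)$. So $\Pd=\{1\}$, and almost surely no draw lands in it.
\item[(ii)] Take links $(ab)$ and $(ac)$ with $q_{ab}=1$, $q_{ac}=0$ and $p_a^{\max}=2$, and start from $\mathbf 0$. Again $U^*=3/4$, and now $\Pd$ has positive area. With probability $1/2$, link $(ac)$ is picked first. It then stays active and blocks $(ab)$ forever, so $U\le0$ at all times, whatever the temperatures.
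\end{enumerate}

\subsection{Analysis}
The following condition excludes Example (ii):
\begin{equation}\tag{H}
w>0,\quad\text{or each transmitter has exactly one link.}
\end{equation}
The \emph{reference measure} $\lambda$ is the restriction of the product measure $\nu^{\otimes n}$ to $\Omega$. For the printed algorithm with one link per transmitter, it is Lebesgue measure on $\cP$. Under (H) it is finite and nonzero, and we define the Gibbs distribution
$$\pi_K(d\p)=\frac{e^{U(\p)/K}\,\lambda(d\p)}{\int e^{U/K}\,d\lambda}.$$

\begin{lemma}\label{lem:fixed}
Assume (H), and let the temperature be a constant $K>0$. For every initial distribution on $\cP$ and every Borel set $A$,
$$\lim_{t\to\infty}\Pr(\p(t)\in A)=\pi_K(A).$$
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lemma}.
\end{proof}

The next statement is the corrected form of \cite[Theorem~2]{ZWY}.

\begin{thm}\label{thm:main}
Assume (H). Let $K_0=2n\Delta$, or any other positive number, and for $N\in\mathbb N$ use the schedule
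\begin{equation}\label{eq:schedule}
K_t=\frac{K_0}{\log(2+\min\{t,N\})},\qquad t\ge1.
\end{equation}
Let $\delta>0$. If $\lambda(\Pd)>0$, then for every $\varepsilon>0$ there is an $N$ such that, from every initial configuration in $\cP$,
\begin{equation}\label{eq:goal}
\lim_{t\to\infty}\Pr(\p(t)\in\Pd)>1-\varepsilon .
\end{equation}
If $\lambda(\Pd)=0$, the limit is zero for every $N$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:thm}.
\end{proof}

{\em Remark 1:} In \cite{ZWY}, (\ref{eq:goal}) is printed as an equality. This cannot hold for all $\varepsilon$, since $N$ takes countably many values, and the proof given there ends with the inequality. That proof also takes for granted that $\pi_K(\Pd)\to1$ as $K\to0$, which requires $\lambda(\Pd)>0$.

Three complements follow. They are proved in Appendix~\ref{app:extra}, and Theorem~\ref{thm:main} does not depend on them. The first shows that Example (i) is exceptional.

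\begin{prop}\label{prop:generic}
Suppose that each transmitter has one link, or that $w>0$ and all thresholds are at least $1$. There is a finite set $\mathcal B$, determined by the links, neighborhoods, gains, noise terms and thresholds, with the following property. If $U^*>0$ and no budget $p_a^{\max}$ lies in $\mathcal B$, then $\lambda(\Pd)>0$ for all $\delta>0$.
\end{prop}

The second treats the printed sampler without (H). A \emph{completion} of $\p_0\in\Omega$ is a set $S$ that contains exactly one link of each transmitter and includes all links active in $\p_0$. Let $\lambda_S$ be $|S|$-dimensional Lebesgue measure on $\{\p\in\cP:p_\ell=0\text{ for }\ell\notin S\}$.

\begin{prop}\label{prop:printed}
Let $w=0$ and $\delta>0$, start from $\p_0\in\Omega$, and use the schedule (\ref{eq:schedule}). An $N$ satisfying (\ref{eq:goal}) exists for every $\varepsilon>0$ if and only if $\lambda_S(\Pd)>0$ for every completion $S$ of $\p_0$.
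\end{prop}

The third removes the cutoff $N$.

\begin{prop}\label{prop:anneal}
Assume (H) and $\lambda(\Pd)>0$, and let $K_t=2n\Delta/\log(2+t)$ for all $t\ge1$. Then $\Pr(\p(t)\in\Pd)\to1$ from every initial configuration in $\cP$.
\end{prop}

\section{Discussion and Conclusion}
Theorem~\ref{thm:main} rests on two features of the model. Virtual interference is local, so a parallel update is a succession of ordinary Gibbs updates. The objective is bounded, so each update has a part that does not depend on the state. The value $K_0=2n\Delta$ and the logarithmic form of the schedule are used only when the cooling goes on forever.

As in \cite{ZWY}, the queues are fixed and optimality refers to virtual rates. The convergence time given by our bound (\ref{eq:couple}) is exponential in $n$, so it does not account for the good performance that \cite{ZWY} observes in short simulated runs.

\appendices

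\section{Proof of Lemma~\ref{lem:fixed}}\label{app:lemma}
\emph{Step 1: A slot preserves $\pi_K$.}
The rate $\tilde r_{xy}$ involves only the powers of transmitters in $\mathcal N^1(y)$. Hence $V_a$ involves no power of another member of $\mathcal D$, and the picks of a slot may be processed one after another. For the same reason, the terms of $U$ missing from the exponent in (\ref{eq:update}) do not involve $u$, so
\begin{equation}\label{eq:global}
G_\ell(du)\ \propto\ e^{U(u,\p_{-\ell})/K}\,\nu(du).
\end{equation}
Under $\pi_K$, the conditional law of $p_\ell$ given $\p_{-\ell}$ is therefore $G_\ell$ if $\ell$ has no active sibling. If it has one, the conditional law is the point mass at zero, and a pick of $\ell$ is blocked. In both cases a pick redraws $p_\ell$ from its conditional law, which preserves $\pi_K$. The picks are independent of the current powers, so the whole slot preserves $\pi_K$.

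\emph{Step 2: The initial state is forgotten.}
For $\ell=(ab)$, define a law $\kappa_\ell$ and a constant $z>0$ as follows.
\begin{itemize}
\item If $w=0$, then $\kappa_\ell$ is uniform on $[0,p_a^{\max}]$ and $z=1$.
\item If $w>0$, then $\kappa_\ell$ is the point mass at zero and $z=\min_x w/(w+p_x^{\max})$.
\end{itemize}
Since $U$ varies by at most $\Delta$, (\ref{eq:global}) and (H) give, in every state,
$$G_\ell\ge\theta\kappa_\ell,\qquad\text{where }\theta=ze^{-\Delta/K}\in(0,1).$$
We may thus attach to each pick an independent coin that shows heads with probability $\theta$. An unblocked pick draws from $\kappa_\ell$ on heads, and from $(G_\ell-\theta\kappa_\ell)/(1-\theta)$ on tails.

Run a second copy $\p'(t)$, started from $\pi_K$. Give it the same picks, the same coins, and the same uniform random numbers for making the draws by inverse transform. By Step~1 it always has law $\pi_K$. Once the two copies agree, they agree forever.

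Cut time into blocks of $n$ slots. Call a block a \emph{reset} if every link is picked in it and the last pick of each link in the block shows heads. The copies agree at the end of a reset. Indeed, if $w=0$, then by (H) no pick is blocked, and each link holds the same draw from $\kappa_\ell$ in both copies. If $w>0$, then every power is zero, because a blocked link is at zero already.

Let $\rho>0$ be the least probability with which a link is picked in a slot. With probability at least $\rho^n$, the $i$th link is picked in the $i$th slot of a block for every $i$. Given such picks, the $n$ relevant coins all show heads with probability $\theta^n$. The picks and coins of different blocks are independent, so
\begin{align}
|\Pr(\p(t)\in A)-\pi_K(A)|&\le\Pr(\p(t)\ne\p'(t))\nonumber\\
&\le\big(1-(\rho\theta)^n\big)^{\lfloor t/n\rfloor},\label{eq:couple}
\end{align}
which tends to zero. \hfill$\square$

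\section{Proof of Theorem~\ref{thm:main}}\label{app:thm}
From slot $N$ on, the temperature is $K=K_0/\log(2+N)$. By Lemma~\ref{lem:fixed}, applied from time $N$, the limit in (\ref{eq:goal}) exists and equals $\pi_K(\Pd)$. This is zero if $\lambda(\Pd)=0$. Otherwise put $v=(1-\delta)U^*$. Since $e^{(U-v)/K}\ge1$ on $\Pd$,
\begin{equation}\label{eq:laplace}
1-\pi_K(\Pd)\le\frac{1}{\lambda(\Pd)}\int_{\{U<v\}}e^{(U-v)/K}\,d\lambda .
\end{equation}
The integrand is at most one and tends to zero pointwise as $K\to0$. By dominated convergence, the right side is less than $\varepsilon$ for all large $N$. \hfill$\square$

\section{Proofs of Propositions~\ref{prop:generic}--\ref{prop:anneal}}\label{app:extra}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
We use least power vectors, as in classical power control \cite{Yat}. Assign schemes to some of the links, and let $F$ be the set of all $\p\ge0$, within budget or not, that meet their thresholds. There are finitely many such sets. Each is closed under coordinatewise minimum, because every $\Upsilon_\ell$ is nondecreasing. Let $\mathcal B$ consist of the sums $\sum_bp_{ab}$, where $a$ is a transmitter and $\p$ is the least element of some $F$.

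Let $\p^*$ maximize $U$, and let $F$ correspond to the schemes it uses. For $\p\in F$, the vector $\min(\p,\p^*)$ lies in $F\cap\cP$, so its rates are at least those of $\p^*$. As $\epsilon>0$, optimality forces it to equal $\p^*$. Thus $\p^*$ is the least element of $F$. It follows that $\p^*$ exhausts no budget, and that links without a scheme are inactive. Two siblings $(ab)$ and $(ac)$ cannot both meet thresholds of at least $1$, since that would give $p_{ab}>p_{ac}>p_{ab}$. Hence $\p^*\in\Omega$.

For small $\eta>0$, the point $(1+\eta)\p^*$ lies in $\Omega$, and its penalty exceeds that of $\p^*$ by less than $\delta U^*$. It meets the thresholds of $F$ strictly, because the noise terms are positive. So all points of $\Omega$ near it belong to $\Pd$. If each transmitter has one link, these points have positive volume. If $w>0$, they include a product of nondegenerate intervals, for the active links, and copies of $\{0\}$, for the others. Either way $\lambda(\Pd)>0$.
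\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:printed}]
Almost surely every draw is positive, so an active link stays active and blocks its siblings forever. Let $\tau$ be the first time at which every transmitter has an active link. This stopping time is almost surely finite, and the links active at $\tau$ form a completion $S$. Since $S$ is determined by $\p_0$ and the first pick of each transmitter, it is uniform over all completions, whatever $N$ is.

After time $\max\{\tau,N\}$, the algorithm runs at the constant temperature $K=K_N$ on the link set $S$, and picks outside $S$ are discarded. Each transmitter now has one link, and discarding picks affects Appendix~\ref{app:lemma} only through the value of $\rho>0$. Conditioning on the history up to that time and using bounded convergence, we get
$$\lim_{t\to\infty}\Pr(\p(t)\in\Pd)=\mathbb E\big[\pi^S_K(\Pd)\big],\qquad \pi_K^S\propto e^{U/K}\lambda_S .$$
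If $\lambda_S(\Pd)=0$, then $\pi_K^S(\Pd)=0$ for every $N$. Otherwise $\pi_K^S(\Pd)\to1$ as $N\to\infty$, by (\ref{eq:laplace}) with $\lambda_S$ in place of $\lambda$. Averaging over the finitely many completions gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:anneal}]
Fix a large $t$ and put $s=t-\lceil t^{3/4}\rceil$. Start the copy $\p'$ at time $s$ with law $\pi_{K_s}$. Couple it to $\p$ in slots $s+1,\dots,t$ as in Appendix~\ref{app:lemma}, using
$$\theta=ze^{-\Delta/K_t}=z(2+t)^{-1/(2n)}.$$
This value is valid in all these slots, since their temperatures are at least $K_t$. As in (\ref{eq:couple}),
$$\Pr(\p(t)\ne\p'(t))\le\Big(1-\frac{(\rho z)^n}{\sqrt{2+t}}\Big)^{\lfloor (t-s)/n\rfloor}\longrightarrow0 .$$

We control the law of $\p'(t)$ by a ratio of normalizing constants, in the spirit of \cite{HS}. The measures $m_r=e^{(U-U^*)/K_r}\lambda$ decrease with $r$, and slot $r$ preserves $m_r$ by Step~1 of Appendix~\ref{app:lemma}. A Markov kernel preserves inequalities between measures. So, by induction on $r\ge s$, the law of $\p'(r)$ is at least $m_r/m_s(\Omega)$. Also $m_t(\Omega)\ge e^{-\Delta(1/K_t-1/K_s)}m_s(\Omega)$. Hence
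$$\Pr(\p'(t)\in\Pd)\ge\Big(\frac{2+s}{2+t}\Big)^{1/(2n)}\pi_{K_t}(\Pd),$$
and the right side tends to one by (\ref{eq:laplace}).
\end{proof}

\end{document}
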